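\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}

\title{Static pricing with online reviews: is there a marginal buyer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that posts one price to buyers who learn from like/dislike reviews faces a demand curve whose jumps are typically dense. We ask whether its optimal price sits on one of the jumps, so that some buyer is left exactly indifferent. In the model of Correa, Mari and Xia we find a sharp transition at an explicit critical discount factor. Below it the answer is always yes, and finitely many prices suffice for all production costs. Above it the answer is always no. Baker's theory of linear forms in logarithms puts every rational instance in the first regime, although a topologically generic instance is in the second. Beyond two quality levels, we show that optimal prices are rational for every finite rational prior, and that under the uniform prior on $[0,1]$ the optimal price is always $1/2$ or $1/3$.
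\end{abstract}

\section{Introduction}

Online reviews change what consumers are willing to pay for a product, and a large literature studies how a firm should price while this learning takes place \cite{CIMS17,IMSZ19,SVZ23}. The simplest policy is to choose a price once and keep it. A high price earns more on each sale, but a few bad reviews may then stop the sales, and with them the reviews that could have restored the product's reputation.

Correa, Mari and Xia \cite{CMX24} study this trade-off for a product that is either good or bad. When one like exactly cancels one dislike, the buyers' possible valuations form a discrete set. The seller can raise her price to the next valuation without losing a sale, so at the optimum there is a \emph{marginal buyer}, who is indifferent about purchasing. For most parameters, however, the valuations are dense and every price increase loses sales. The revenue curve becomes irregular \cite[Figure 3]{CMX24}, and although its value at a given price can be approximated, this does not locate its maximum exactly.

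In this paper we ask whether the marginal buyer survives. Our main message is that the answer depends on how nearly likes and dislikes can cancel each other. If cancellation is never exponentially accurate, the optimal price is the valuation of a buyer who has read boundedly many reviews, and it is a step function of the cost. If cancellation is accurate enough, every price that has a marginal buyer is beaten by a slightly lower one. We determine the exact boundary between these two situations.

\section{Preliminaries}

\subsection{The model}
We use the static pricing model of \cite{CMX24}.

\paragraph{Product.} The product is good with prior probability $x\in(0,1)$ and bad otherwise. Users like a good product with probability $p$ and a bad one with probability $q$, independently given the quality, where $0<q<p<1$. The unit cost $c$ satisfies $q\le c<\pi_0:=xp+(1-x)q$. For larger costs no static price makes a profit.

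\paragraph{Buyers.} One buyer arrives at each time $t=0,1,2,\dots$. His \emph{valuation} is the probability that he will like the product, given the reviews so far. If it is at least the price, he buys and posts a review. Otherwise sales end.

\paragraph{Priors.} A \emph{history} is a pair $v=(\ell,d)$ counting likes and dislikes. We write $|v|=\ell+d$ and $P_r(v)=r^\ell(1-r)^d$. The \emph{depth} of $v$ is the evidence it carries against the product:
\[
h(v)=\log\frac{P_q(v)}{P_p(v)}=bd-a\ell,\qquad a=\log\frac pq,\quad b=\log\frac{1-q}{1-p}.
\]
By Bayes' rule, the updated prior and the valuation after $v$ are
\[
x_v=\frac{x}{x+(1-x)e^{h(v)}},\qquad \pi_v=q+(p-q)x_v.
\]
The valuations are dense in $[q,p]$ whenever $b/a$ is irrational \cite[Proposition 2]{CMX24}.

\paragraph{Seller's problem.} Draw an infinite sequence of reviews in advance, and let $H_t$ and $M_t$ be the depth and the valuation after the first $t$ of them. With discount factor $\delta\in(0,1)$, the seller chooses $\pi$ to maximize her expected reward
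\[
V(\pi)=(\pi-c)\sum_{t\ge0}\delta^t\,\P(M_0,\dots,M_t\ge\pi).
\]
We call a price $\pi\le\pi_0$ \emph{tight} if $\pi=\pi_v$ for some history $v$. These are exactly the prices at which a marginal buyer appears with positive probability, since sales reach $v$ if its likes come first. The \emph{length} of a price is the least $|v|$ with $\pi=\pi_v$, and is infinite if the price is not tight.

\subsection{Our Results}
Two rates govern the problem. The first measures how nearly reviews can cancel:
\[
\eta_n=\min\{h(u): |u|\le n,\ h(u)>0\},\qquad \lambda=\liminf_{n\to\infty}\eta_n^{1/n}\in[0,1].
\]
The second is the Chernoff coefficient \cite{C52}, which measures how likely they are to do so:
\[
\rho=\min_{0\le s\le1}\big(p^{1-s}q^s+(1-p)^{1-s}(1-q)^s\big)\in(0,1).
\]
The \emph{critical discount factor} is $\delta^*=\lambda/\rho$. It depends only on $p$ and $q$, and may exceed one.

Our main result is Theorem~\ref{thm:main}. If $\delta<\delta^*$, all optimal prices are tight, with length bounded uniformly in the cost. If $\delta>\delta^*$, no optimal price is tight, whatever the cost and the prior. Sections~\ref{sec:dio} and~\ref{sec:comb} provide the estimates behind the two halves.

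In Section~\ref{sec:main} we prove the theorem and determine when each regime occurs. We have $\delta^*>1$ for almost all $(p,q)$ and for all rational $(p,q)$. For rational instances we also bound the length of the optimal price, which reduces the seller's problem to a finite list of candidates. On the other hand, $\delta^*=0$ on a residual set of parameters, and every value in $(0,1)$ occurs.

Section~\ref{sec:ext} treats the extended model of \cite{CMX24}, in which the quality takes more than two values. For a finite rational prior, every optimal price is rational, even if $c$ and $\delta$ are not. For the uniform prior on $[0,1]$ we solve the problem completely: only $1/2$ and $1/3$ are ever optimal.

\subsection{The Monopoly Connection}
The seller's problem is a monopoly problem with a single buyer. Let $T$ be independent of the quality and the reviews, with $\P(T\ge t)=\delta^t$, and let $Y=\min_{t\le T}M_t$. Then
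\begin{equation}\label{eq:mon}
(1-\delta)V(\pi)=(\pi-c)F(\pi),\qquad\text{where } F(\pi)=\P(Y\ge\pi).
\end{equation}
The demand $F$ is nonincreasing and left-continuous, it vanishes above $\pi_0$, and $F(\pi_0)\ge1-\delta$. Hence optimal prices exist and lie in $(c,\pi_0]$. The law of $Y$ is purely atomic, and its atoms are the tight prices. Our question is therefore whether the monopoly price of this law is one of its atoms.

\section{Related models}

The closest work is that of Correa, Mari and Xia \cite{CMX24}. They approximate $V(\pi)$ at a given price by counting lattice paths. For $q=1-p$ they restrict the search to what they call the efficient frontier, which consists of our tight prices. For asymmetric reviews and for the extended model, they study the optimal price numerically. We are not aware of an earlier structural result on this price when the valuations are dense.

Crapis et al.\ \cite{CIMS17}, Ifrach et al.\ \cite{IMSZ19} and Shin et al.\ \cite{SVZ23} consider richer markets with reviews, and analyze long-run learning or pricing in fluid and asymptotic regimes. Chawla et al.\ \cite{CDKS16} prove approximation guarantees for constant prices when a buyer's value follows a random walk. Our concern is instead the exact optimum.

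The irregularity of boundary-crossing probabilities is well known. Bauer, Godr\`eche and Luck \cite{BGL99} and Javaheri \cite{J07} show that the probability that a binomial walk crosses a line jumps at rational slopes. Schulte-Geers and Stadje \cite{SS15} prove that the largest proportion ever seen in P\'olya's urn is almost surely rational. Their exact results include the undiscounted values of $F(1/m)$ for the uniform prior and integer $m$. As they do, we condition on the quality and use generalized binomial series. These papers identify atoms of laws like that of $Y$. Theorem~\ref{thm:main} shows that this does not settle our question, since the optimum can avoid every atom.

Finally, transitions that compare a Liouville exponent with an exponential decay rate are familiar in spectral theory \cite{AYZ17}. We use no result from that area.

\section{A Diophantine Approach}\label{sec:dio}

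In this section we show that a long optimal price forces a very accurate cancellation of likes and dislikes. The first step uses only \eqref{eq:mon}, so it holds for any prior on the quality.

\begin{lemma}\label{lem:pair}
Let $\pi^*$ be an optimal price of length greater than $N\ge0$. There are histories $v,w$ with $|v|\le N<|w|$ and $\pi^*\le\pi_w<\pi_v\le\pi_0$ such that
\[
F(\pi_0)(\pi_v-\pi^*)\le(\pi^*-c)\sum_{t\ge|w|}\delta^t\,\P(\pi^*\le M_t\le\pi_0).
\]
\end{lemma}
\begin{proof}
Since $\pi_0$ has length zero, $\pi^*<\pi_0$. Among the histories with at most $N$ reviews, let $v$ have the smallest valuation above $\pi^*$. The inequality $V(\pi^*)\ge V(\pi_v)$ gives
\[
(\pi^*-c)\,\P(\pi^*\le Y<\pi_v)\ge(\pi_v-\pi^*)F(\pi_v)\ge(\pi_v-\pi^*)F(\pi_0)>0.
\]
So some history has its valuation in $[\pi^*,\pi_v)$. Let $w$ be a shortest one. By the choice of $v$ and the assumption on $\pi^*$, we have $|w|>N$. If $Y\in[\pi^*,\pi_v)$, then $T\ge t$ and $M_t\in[\pi^*,\pi_v)$ for some $t\ge|w|$. A union bound finishes the proof.
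\end{proof}

Next we record two standard estimates.

\begin{lemma}\label{lem:chernoff}
We have $\P(H_t\ge0\mid\mathrm{good})\le\rho^t$ and $\P(H_t\le0\text{ for all }t\mid\mathrm{good})\ge1-\rho$.
\end{lemma}
\begin{proof}
Condition on the product being good. Then $H_t$ is a random walk and $\rho=\min_{0\le s\le1}\E e^{sH_1}$, so the first bound follows from Markov's inequality. Let $\sigma$ be the second probability. The walk drifts to $-\infty$, so it attains its maximum at some time $t$. At that time $H_t\ge0$ and no later value exceeds $H_t$. By a union bound and independence of the increments, $1\le\sigma\sum_{t\ge0}\rho^t$.
\end{proof}

\begin{proposition}\label{prop:upper}
If an optimal price has length greater than $N$, then for some $n>N$,
\[
\eta_n\le K(\delta\rho)^n,\qquad\text{where }K=\frac1{x^2(1-x)(1-\rho)^3}.
\]
\end{proposition}
\begin{proof}
Write the price as $\pi^*=q+(p-q)y$. Lemma~\ref{lem:chernoff} gives $F(\pi_0)\ge x(1-\rho)$. Since $c\ge q$ and $V(\pi^*)\ge V(\pi_0)$,
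\begin{equation}\label{eq:margin}
\frac yx=\frac{\pi^*-q}{\pi_0-q}\ge\frac{\pi^*-c}{\pi_0-c}\ge F(\pi_0)\ge x(1-\rho).
\end{equation}
Take $v,w$ from Lemma~\ref{lem:pair} and put $n=|w|$. An ordered sequence of reviews with counts $u$ has probability $xP_p(u)/x_u$. Hence $\P(\pi^*\le M_t\le\pi_0)\le(x/y)\rho^t$ by Lemma~\ref{lem:chernoff}. As $\pi^*-c\le(p-q)y$, Lemma~\ref{lem:pair} now yields
\[
x_v-x_w\le x_v-y\le\frac{(\delta\rho)^n}{(1-\rho)^2}.
\]
As a function of the depth, the updated prior $z$ has derivative $-z(1-z)$. For $z\in[y,x]$ we have $z(1-z)\ge y(1-x)\ge x^2(1-x)(1-\rho)$. Therefore
\[
0<h(w)-h(v)\le K(\delta\rho)^n.
\]
It remains to see that $h(w)-h(v)\ge\eta_n$. Write $w-v=(\ell,d)$. We have $0<\ell+d\le n$ and $bd>a\ell$, which forces $d\ge1$. If $\ell\ge0$, then $w-v$ is a history and the claim follows from the definition of $\eta_n$. If $\ell<0$, then $bd-a\ell>b=h(0,1)\ge\eta_n$.
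\end{proof}

\section{A Combinatorial Approach}\label{sec:comb}

We now prove a converse: an accurate cancellation gives a profitable way to undercut a tight price. To count the review sequences that the lower price rescues, we use the classical cyclic shift argument \cite{DM47,S56}.

\begin{proposition}\label{prop:lower}
Suppose that the tight price $\pi_v$ is optimal. Then every history $u=(\ell,d)$ with $h(u)>0$ satisfies
\[
h(u)\ge A_v\,\frac{\delta^n}{n}\binom nd P_p(u),
\]
where $n=|u|$ and $A_v=(\pi_v-c)\,x(1-\rho)\,\delta^{|v|}P_p(v)>0$.
\end{proposition}
\begin{proof}
Call an ordering of the reviews in $u$ \emph{safe} if all its prefixes have depth at most $h(u)$. Take any ordering, with prefix depths $S_j$, and rotate it to start just after an index that maximizes $S_j-jh(u)/n$. In the rotated ordering, the prefix with $j$ reviews has depth at most $jh(u)/n$. So every ordering has a safe rotation, and at least $\frac1n\binom nd$ orderings are safe.

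Let $\pi'=\pi_{v+u}<\pi_v$. Consider the event that the product is good, that $T\ge|v|+n$, and that the reviews come in the following order: the likes of $v$, the dislikes of $v$, a safe ordering of $u$, and a continuation along which the depth never exceeds $h(v+u)$. Since $h(v)\ge0$, we have $Y=\pi'$ on this event. By Lemma~\ref{lem:chernoff},
\[
F(\pi')-F(\pi_v)\ge x\,\delta^{|v|+n}P_p(v)\,\frac1n\binom ndP_p(u)\,(1-\rho).
\]
On the other hand, $V(\pi_v)\ge V(\pi')$ gives
\[
(\pi_v-c)\big(F(\pi')-F(\pi_v)\big)\le(\pi_v-\pi')F(\pi')\le h(u),
\]
because the valuation is a $1$-Lipschitz function of the depth. The two inequalities give the claim.
\end{proof}

\section{Success and Failure of Indifference}\label{sec:main}

The estimates of the last two sections have the same exponential rate, and this makes the transition sharp.

\begin{theorem}\label{thm:main}
Fix $0<q<p<1$.
\begin{enumerate}
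\item[(i)] If $\delta<\delta^*$, then for each prior $x$ there is an $N$ such that, for every cost, every optimal price is tight and has length at most $N$. If $\delta^*>1$, one $N$ works for all $\delta\in(0,1)$.
\item[(ii)] If $\delta>\delta^*$, then for every prior and every cost, no optimal price is tight.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Since $\delta\rho<\lambda$, there is an $N$ such that $\eta_n>K(\delta\rho)^n$ for all $n>N$. This condition does not involve $c$, and Proposition~\ref{prop:upper} applies. If $\delta^*>1$, choose $N$ so that $\eta_n>K\rho^n$ for all $n>N$.

(ii) Fix $\mu$ with $\lambda<\mu<\delta\rho$. Since $\eta_n\le\mu^n$ infinitely often, there are infinitely many histories $u=(\ell,d)$ with $0<h(u)\le\mu^{|u|}$. Along them, $n=|u|\to\infty$ and $\ell/n\to r_0:=b/(a+b)$.

The strictly convex function $pe^{-sa}+(1-p)e^{sb}$ equals one at $s=0$ and $s=1$, and its minimum is $\rho$. At the minimizer its derivative vanishes, so $pe^{-sa}=r_0\rho$ and $(1-p)e^{sb}=(1-r_0)\rho$. Since $ar_0=b(1-r_0)$, it follows that
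\[
\rho=\Big(\frac p{r_0}\Big)^{r_0}\Big(\frac{1-p}{1-r_0}\Big)^{1-r_0}.
\]
The binomial law with parameters $n$ and $\ell/n$ has mode $\ell$, so $\binom ndP_{\ell/n}(u)\ge1/(n+1)$. Hence
\[
\binom ndP_p(u)\ge\frac1{n+1}\cdot\frac{P_p(u)}{P_{\ell/n}(u)}=(\rho+o(1))^n.
\]
If a tight price were optimal, Proposition~\ref{prop:lower} would give $\mu^n\ge(\delta\rho+o(1))^n$, a contradiction.
\end{proof}

The theorem leaves open only the single value $\delta=\delta^*$. In regime (i), the optimal reward is the maximum of finitely many distinct affine functions of $c$. Thus, outside a finite set of costs, the optimal price is unique and does not react at all to small changes in the cost.

To place rational instances we use the following case of the theorem of Baker and W\"ustholz.

\begin{theorem}[\cite{BW93}]\label{thm:BW}
For each $k$ there is an effective constant $C_k$ with the following property. Let $\xi_1,\dots,\xi_k$ be positive rationals, where $\xi_i$ has numerator and denominator at most $e^{L_i}$ and $L_i\ge1$. Let $n_1,\dots,n_k$ be integers of absolute value at most $n$, where $n\ge3$. If $\Lambda=\sum_in_i\log\xi_i$ is not zero, then $|\Lambda|\ge n^{-C_kL_1\cdots L_k}$.
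\end{theorem}

\begin{corollary}\label{cor:rational}
Let $p,q,x$ be rationals with denominators at most $2^B$, where $B\ge2$. Then $\delta^*=1/\rho>1$. For all $c$ and $\delta$, every optimal price is tight and has length
\[
O\Big(\frac{B^2}{\kappa}\log\frac B\kappa\Big),\qquad\text{where }\kappa=1-\delta\rho\ge\max\Big\{1-\delta,\frac{(p-q)^2}2\Big\}.
\]
The implied constant is absolute and effective.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:BW}, applied to $e^a$ and $e^b$, gives $n^{-O(B^2)}\le\eta_n\le b$ for $n\ge3$. So $\lambda=1$. By Cauchy--Schwarz,
\[
\rho\le\sqrt{pq}+\sqrt{(1-q)(1-p)}\le\sqrt{1-(p-q)^2}\le1-(p-q)^2/2.
\]
This proves the bound on $\kappa$ and shows that $\log K=O(B)$. For $n\ge3$, the inequality $\eta_n\le K(\delta\rho)^n$ therefore implies $\kappa n=O(B^2\log n)$, and so $n=O(B^2\kappa^{-1}\log(B/\kappa))$. Now apply Proposition~\ref{prop:upper}.
\end{proof}

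If $N$ denotes this bound, the seller need only compare $O(N^2)$ explicit rational prices, and the list is the same for all costs. Evaluating their rewards to increasing accuracy identifies the optimal price exactly whenever it is unique. We do not bound the accuracy that this requires.

The dependence on $B$ cannot be removed. Perturb the instance of \cite[Figure 4]{CMX24} by taking $p=0.6$, $q=0.4+2^{-k}$, $x=0.5$, $c=0.43$ and $\delta=0.99$, with $k\ge6$. Then $0<h(1,1)<2^{-k}$, and $\rho$ stays bounded away from one. By \eqref{eq:margin}, an optimal price $\pi_v$ has $A_v=\Omega(3^{-|v|})$. Proposition~\ref{prop:lower} with $u=(1,1)$ then gives $|v|=\Omega(k)$. So the length can grow linearly in $B$ while $\kappa$ stays bounded below.

For real parameters, both regimes occur.

\begin{proposition}
We have $\delta^*>1$ for Lebesgue almost every $(p,q)$, and $\delta^*=0$ on a countable intersection of dense open sets of pairs $(p,q)$. Moreover, every number in $(0,1)$ is the critical discount factor of some pair.
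\end{proposition}
\begin{proof}
The map $(p,q)\mapsto(a,b)$ is a diffeomorphism onto $(0,\infty)^2$, with inverse $q=(1-e^{-b})/(e^a-e^{-b})$ and $p=e^aq$. Since $h(\ell,d)=a(d\gamma-\ell)$ with $\gamma=b/a$, the rate $\lambda$ depends only on $\gamma$.

If $\lambda<1$, then $\gamma$ is a Liouville number. These form a null set, which proves the first claim. For the second, let $U_k$ be the set of $\gamma>0$ such that $0<d\gamma-\ell<e^{-(\ell+d)^2}$ for some history with $\ell+d\ge k$. This set is open, and its closure contains all positive rationals. On $\bigcap_kU_k$ we have $\lambda=0$.

For the last claim, fix $s>0$. Build the continued fraction of $\gamma\in(1,2)$, with convergents $\ell_k/d_k$, by taking its $(k+1)$-st partial quotient to be $\lceil e^{sd_k}\rceil$. Then $d_{k+1}=e^{(s+o(1))d_k}$. By the basic properties of convergents, $|d\gamma-\ell|\ge1/(2d_{k+1})$ whenever $d_k\le d<d_{k+1}$, and $0<d_k\gamma-\ell_k<1/d_{k+1}$ for even $k$. A history with depth in $(0,b]$ has $\ell+d=(1+\gamma)d+O(1)$. Hence $\lambda=e^{-s/(1+\gamma)}$, which is positive and as small as we wish.

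Now vary $a$ with $\gamma$ fixed. The coefficient $\rho$ is continuous in $a$. It tends to one as $a\to0$, since $\rho\ge e^{-a}$. It tends to zero as $a\to\infty$, since then $p\to1$ and $q\to0$. So $\delta^*$ takes every value in $(\lambda,\infty)$.
\end{proof}

\section{Extension}\label{sec:ext}

We turn to the extended model of \cite{CMX24}. The probability $r$ of a like is now drawn from a prior on a set $Q\subseteq[0,1]$. The valuation $\pi_v$ is the posterior mean of $r$, and we allow any cost $0\le c<\pi_0=\E r$. Equation~\eqref{eq:mon} and Lemma~\ref{lem:pair} hold unchanged. The valuation is in general no longer a function of one linear form in $(\ell,d)$, but for finite priors it nearly is.

\begin{theorem}\label{thm:finite}
Let $Q$ be a finite set of rationals in $(0,1)$, with positive rational prior probabilities. For every real cost and discount factor, every optimal price is rational.
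\end{theorem}
\begin{proof}
Suppose that an optimal price $\pi^*$ is irrational. Then it is not tight. A price below $\min Q$ is beaten by $\min Q$, so $q<\pi^*<p$ for two consecutive elements $q,p$ of $Q$. Let $x$ be the prior probability of $p$ conditional on $\{q,p\}$. Define $a,b,h$ for this two-point prior, and let $\widetilde\pi_u$ be its valuations. Then
\[
h(u)=\log R(\widetilde\pi_u),\qquad\text{where }R(\pi)=\frac{x(p-\pi)}{(1-x)(\pi-q)}.
\]
Apply Lemma~\ref{lem:pair} and let $N\to\infty$. Constants below may depend on the instance and on $\pi^*$. We obtain histories with $|v|<|w|=n\to\infty$ and
\[
\pi^*<\pi_w<\pi_v\le\pi^*+O(\delta^n).
\]
Also $|v|\to\infty$, since $\pi^*$ is not tight.

We first show that the other qualities are negligible. Let $u$ be $v$ or $w$. For large $N$, the valuation $\pi_u$ lies in a fixed compact subinterval of $(q,p)$. So the posterior masses of $\{r\le q\}$ and $\{r\ge p\}$ are bounded below. Hence $g(r)=\log P_r(u)$ is within $O(1)$ of $\max_Qg$ at some point of each set and, by concavity, also at $q$ and $p$. Since $g''\le-|u|$, it follows that $g(r)\le\max_Qg-\epsilon|u|+O(1)$ on $Q\setminus\{q,p\}$, for some fixed $\epsilon>0$. Thus $\pi_u-\widetilde\pi_u=O(e^{-\epsilon|u|})$. Decreasing $\epsilon$ so that $\delta\le e^{-\epsilon}$, we get $h(w)\to\log R(\pi^*)$ and
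\begin{equation}\label{eq:forms}
h(w)-h(v)=O(e^{-\epsilon|v|}),\qquad h(w)-\log R(\pi_v)=O(e^{-\epsilon n}).
\end{equation}

If $b/a$ is rational, the depths lie in a discrete subgroup of $\mathbb R$. Then $R(\pi^*)=e^{h(w)}$ for large $N$, and $\pi^*$ is rational, a contradiction.

If $b/a$ is irrational, then $h(w)\ne h(v)$. Theorem~\ref{thm:BW} and the first estimate in \eqref{eq:forms} give $|v|=O(\log n)$. The rational number $R(\pi_v)$ therefore has numerator and denominator at most $e^{O(|v|)}=n^{O(1)}$. By Theorem~\ref{thm:BW} with three logarithms, $|h(w)-\log R(\pi_v)|$ is either zero or at least $e^{-O(\log^2n)}$. The second estimate in \eqref{eq:forms} thus forces $e^{h(w)}=R(\pi_v)$ for large $N$. But the vectors of prime exponents of the rationals $e^a$ and $e^b$ are linearly independent, because $b/a$ is irrational. So some prime occurs in $e^{h(w)}$ with an exponent of absolute value $\Omega(n)$. This contradicts the bound on the numerator and denominator of $R(\pi_v)$.
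\end{proof}

Finally, take the uniform prior on $Q=[0,1]$. Here $\pi_{(\ell,d)}=(\ell+1)/(\ell+d+2)$, so every rational in $(0,1/2]$ is tight. Only two of these prices matter.

\begin{theorem}\label{thm:uniform}
Under the uniform prior on $[0,1]$, for every $\delta\in(0,1)$ and $c\in[0,1/2)$, every optimal price is $1/2$ or $1/3$. The optimal reward is
\[
\max_{m\in\{2,3\}}\frac{1/m-c}{1-\delta}\,G(m),\qquad\text{where }G(m)=1-\sum_{i\ge1}\frac{m-1}{im(im-1)}\,\delta^{im-1}.
\]
\end{theorem}
\begin{proof}
Consider the price $1/m$, for real $m\ge2$, and put $\theta=m-1$. A buyer purchases if and only if $W(\ell,d):=\theta(\ell+1)-d\ge1$. Let $W_t$ be this quantity after $t$ reviews, and let $\tau$ be the first time at which $W_t<1$. Then $F(1/m)=1-\E\delta^\tau$. When $\tau$ is finite we have $W_\tau\in[0,1)$, and $W_\tau=0$ if $m$ is an integer.

Given the quality $r\in(0,1)$, let $z\in(0,\delta)$ be the smallest positive root of $z=\delta(1-r+rz^m)$. Then $\delta^tz^{W_t}$ is a martingale, and it is at most $\delta^t$ for $t\le\tau$. By optional stopping, on the event $\tau\ge t$,
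\begin{equation}\label{eq:stop}
\E(\delta^\tau\mid r,\text{ the first $t$ reviews})\ge\delta^tz^{W_t},
\end{equation}
with equality if $m$ is an integer. Take $t=0$ and integrate over $r$, using Lemma~\ref{lem:integral} of the Appendix. We get $F(1/m)\le G(m)$, with equality for integer $m$.

We claim that $G(m)/m$ is strictly decreasing for $m\ge3$. Put $n_i=im-1$, $g_i=(m-1)/(im\,n_i)$ and $\delta=e^{-s}$. Differentiating term by term,
\[
mG'(m)-G(m)=-1+\sum_{i\ge1}g_ie^{-sn_i}\Big(2+\frac1{n_i}-\frac1{m-1}+(n_i+1)s\Big).
\]
The last factor is at most $2(1+sn_i)\le2e^{sn_i}$. Each $g_i$ decreases in $m$, since $-m\,\partial_m\log g_i=1+1/n_i-1/(m-1)>0$. So for $m\ge3$,
\[
\sum_{i\ge1}g_i\le\sum_{i\ge1}\frac2{3i(3i-1)}<\frac13+\sum_{i\ge2}\frac2{(3i-2)(3i+1)}=\frac12,
\]
and $mG'(m)-G(m)<0$, as claimed.

Consequently $\pi F(\pi)<\frac13F(\frac13)$ for $0<\pi<1/3$. Lemma~\ref{lem:middle} of the Appendix shows that $\pi F(\pi)<\frac12F(\frac12)$ for $1/3<\pi<1/2$. In both comparisons the better price is the higher one. It sells no more units, so it remains strictly better for every $c\ge0$.
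\end{proof}

Both prices occur. For small $\delta$ the optimal price is $1/2$. As $\delta\to1$, we have $G(2)\to1-\log2<1/3$ while $G(3)>1/2$, so a patient seller with a small cost charges $1/3$. We do not know whether finitely many prices suffice for every smooth prior, or for the uniform prior on $[0.4,0.6]$ used in the experiments of \cite{CMX24}.

\begin{thebibliography}{99}
\bibitem{AYZ17} A. Avila, J. You and Q. Zhou. Sharp phase transitions for the almost Mathieu operator. \emph{Duke Math. J.} 166, 2017.
\bibitem{BW93} A. Baker and G. W\"ustholz. Logarithmic forms and group varieties. \emph{J. Reine Angew. Math.} 442, 1993.
\bibitem{BGL99} M. Bauer, C. Godr\`eche and J.-M. Luck. Statistics of persistent events in the binomial random walk: will the drunken sailor hit the sober man? \emph{J. Stat. Phys.} 96, 1999.
\bibitem{CDKS16} S. Chawla, N. R. Devanur, A. R. Karlin and B. Sivan. Simple pricing schemes for consumers with evolving values. \emph{SODA}, 2016. See also arXiv:1411.1381.
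\bibitem{C52} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 1952.
\bibitem{CMX24} J. Correa, M. Mari and A. Xia. Dynamic pricing with Bayesian updates from online reviews. arXiv:2404.14953, 2024.
\bibitem{CIMS17} D. Crapis, B. Ifrach, C. Maglaras and M. Scarsini. Monopoly pricing in the presence of social learning. \emph{Management Sci.} 63, 2017.
\bibitem{DM47} A. Dvoretzky and T. Motzkin. A problem of arrangements. \emph{Duke Math. J.} 14, 1947.
\bibitem{GKP94} R. L. Graham, D. E. Knuth and O. Patashnik. \emph{Concrete Mathematics}, 2nd ed. Addison-Wesley, 1994.
\bibitem{IMSZ19} B. Ifrach, C. Maglaras, M. Scarsini and A. Zseleva. Bayesian social learning from consumer reviews. \emph{Oper. Res.} 67, 2019.
\bibitem{J07} M. Javaheri. Line crossing problem for biased monotonic random walks in the plane. arXiv:0709.3316.
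\bibitem{SS15} E. Schulte-Geers and W. Stadje. Maximal percentages in P\'olya's urn. \emph{J. Appl. Probab.} 52, 2015. arXiv:1401.1805.
\bibitem{SVZ23} D. Shin, S. Vaccari and A. Zeevi. Dynamic pricing with online reviews. \emph{Management Sci.} 69, 2023.
\bibitem{S56} F. Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 1956.
\end{thebibliography}

\appendix
\section*{Appendix}

We keep the notation $m,\theta,W,z,\tau$ from the proof of Theorem~\ref{thm:uniform}, and write $(y)_k=y(y-1)\cdots(y-k+1)$.

\begin{lemma}\label{lem:integral}
If $W=W(\ell,d)>0$, then
\[
I(\ell,d):=\int_0^1\delta^{\ell+d}r^\ell(1-r)^dz^W\,\mathrm dr=\sum_{i>\ell}\frac{W\,(i-1)_\ell\,(i\theta)_d}{(im)_{\ell+d+2}}\,\delta^{im-1}.
\]
\end{lemma}
\begin{proof}
Write $z=\delta(1-r)\mathcal B$. Then $\mathcal B$ is the smallest positive root of $\mathcal B=1+\zeta\mathcal B^m$, where $\zeta=\delta^mr(1-r)^\theta<\theta^\theta/m^m$. In this range the generalized binomial series \cite[Section 5.4]{GKP94} converges and gives
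\[
\mathcal B^W=\sum_{j\ge0}\frac{W\,\Gamma(W+jm)}{j!\,\Gamma(W+j\theta+1)}\,\zeta^j.
\]
Put $i=\ell+j+1$, so that $W+j\theta=i\theta-d$ and $W+jm=im-1-\ell-d$. In the integrand, the $j$-th coefficient is multiplied by $\delta^{im-1}r^{i-1}(1-r)^{i\theta}$. All terms are nonnegative, and $\int_0^1r^{i-1}(1-r)^{i\theta}\,\mathrm dr=\Gamma(i)\Gamma(i\theta+1)/\Gamma(im+1)$. Integrating term by term gives the formula.
\end{proof}

\begin{lemma}\label{lem:middle}
For $2<m<3$ and $\delta\in(0,1)$ we have $\frac2mF(1/m)<F(1/2)$.
\end{lemma}
\begin{proof}
Put $\epsilon=m-2$ and $f_i=1/(2i(2i-1))$. Then $F(1/2)=G(2)=1-\sum_{i\ge1}f_i\delta^{2i-1}$ and $\sum_{i\ge1}f_i=\log2$.

Write L for a like and D for a dislike. An initial D ends the sales, so \eqref{eq:stop} gives
\[
\E\delta^\tau\ge\delta/2+I(1,0).
\]
If $\epsilon<1/2$, the sequence LDD also ends the sales. Splitting according to the initial sequences D, LDD, LL and LDL then gives
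\[
\E\delta^\tau\ge\delta/2+\delta^3/12+I(2,0)+I(2,1).
\]
If $\epsilon\ge1/2$, we use the first bound and set $k=2$. If $\epsilon<1/2$, we use the second and set $k=3$. By Lemma~\ref{lem:integral}, the $i$-th coefficient of the resulting series, for $i\ge k$, is respectively
\[
\frac{2\theta(i-1)}{(im)_3}\qquad\text{or}\qquad\frac{\theta(i-1)(i-2)(6im-4i-12)}{(im)_5}.
\]
Write it as $f_is_i$. With $y_j=i\epsilon/(2i-j)$ we have $im-j=(2i-j)(1+y_j)$, and so
\begin{equation}\label{eq:factors}
s_i=\frac{1+2y_0}{(1+y_0)^3}\cdot\frac{1+y_0}{1+y_1}\cdot\frac{1+y_0}{1+y_2}\cdot\left[\frac{1+\frac32y_3}{(1+y_3)^2}\cdot\frac{1+y_3}{1+y_4}\right],
\end{equation}
where the bracket is present only for $k=3$. Each fraction in \eqref{eq:factors} lies in $[0,1]$. We have obtained
\[
F(1/2)-\frac2mF(1/m)\ge\Big(1-\frac2m\Big)\Big(1-\sum_{i<k}f_i\delta^{2i-1}\Big)-\sum_{i\ge k}f_i\Big(\delta^{2i-1}-\frac2ms_i\delta^{im-1}\Big).
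\]
The inequality $s_i\le(1+y_0)/(1+y_1)$ says that $\frac2ms_i(im-1)\le2i-1$. Hence each term of the last sum is nondecreasing in $\delta$, and the right side is smallest at $\delta=1$. It is positive there if and only if
\begin{equation}\label{eq:goal}
\sum_{i\ge k}f_i\,\frac{1-s_i}{\epsilon}<\frac{1-\log2}2=0.1534\ldots
\end{equation}

For $0\le y\le y'$, clearing denominators shows that
\[
\frac{1+2y}{(1+y)^3}\ge1-y,\qquad\frac{1+\frac32y}{(1+y)^2}\ge1-\frac y2,\qquad\frac{1+y}{1+y'}\ge1-(y'-y).
\]
For numbers $t_j\in[0,1]$ we have $1-\prod_jt_j\le\sum_j(1-t_j)$. So \eqref{eq:factors} gives
\begin{equation}\label{eq:slopes}
\frac{1-s_i}\epsilon\le\frac12+\frac1{4i-2}+\frac1{2i-2}+\left[\frac i{2(2i-3)}+\frac i{(2i-3)(2i-4)}\right],
\end{equation}
with the same convention for the bracket. The right side decreases in $i$.

For $k=3$, it is at most $1.85$, $1.34$, $1.16$ and $1.07$ at $i=3,4,5,6$. Since $\sum_{i\ge6}f_i<0.0476$, the sum in \eqref{eq:goal} is at most
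\[
\frac{1.85}{30}+\frac{1.34}{56}+\frac{1.16}{90}+1.07\cdot0.0476<0.150.
\]

For $k=2$, we treat $i=2$ directly. The function $s_2=1/((1+\epsilon/2)(1+2\epsilon/3))$ is convex in $\epsilon$, and it equals $1$ at $\epsilon=0$ and $3/5$ at $\epsilon=1/2$. So $(1-s_2)/\epsilon\le0.8$ for $\epsilon\ge1/2$. The right side of \eqref{eq:slopes} is at most $0.85$ and $0.74$ at $i=3,4$. Since $\sum_{i\ge4}f_i<0.0765$, the sum in \eqref{eq:goal} is at most
\[
\frac{0.8}{12}+\frac{0.85}{30}+0.74\cdot0.0765<0.152.
\]
Thus \eqref{eq:goal} holds in both cases.
\end{proof}

\end{document}
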